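# Convergence in multidimensional models of misspecified learning: A double-crossing criterion

Claude

*Autonomous unpublished manuscript*

We extend the convergence theorem of Heidhues, Kőszegi, and Strack (2021) from a one-dimensional fundamental to one of any finite dimension. As in their model, updating is normal–normal and the agent misreads her signals by a bounded, action-dependent amount. Suppose that her action depends on her belief through a smooth scalar index with nonzero gradient, and that no line crosses a level set of this index three times. Convex, concave, and quadratic indices all have this crossing property. Under Lipschitz conditions, and with finitely many stationary beliefs, beliefs then converge almost surely. The limit is not unstable, and every stable point is the limit with positive probability. For a smooth scalar action rule that increases through its whole range in one coordinate, the crossing property is also necessary for convergence under all such misspecifications.

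**Keywords.** Misspecified model, Bayesian learning, convergence, stochastic approximation, double crossing.

**JEL classification.** D83, D90.

## 1. Introduction

A Bayesian who fits a wrong model to exogenous data ends up concentrating on the parameters that fit best (Berk 1966). A decision maker is in a different position, because her beliefs determine her actions and her actions determine which parameters fit best. This feedback can keep beliefs moving forever (Nyarko 1991, Fudenberg et al. 2017). Heidhues, Kőszegi, and Strack (2021), henceforth HKS, prove that it does not do so when the agent learns a single number from signals she regards as normal. Most decisions, however, rest on several unknowns. HKS suggest that their methods may extend to that case, and conjecture convergence for a firm that learns both the intercept and the slope of demand.

In this paper, we identify a condition on the agent's decision problem under which the HKS theorem holds in every dimension, and we show that the condition is sharp. It requires that the action depend on beliefs through an index whose level sets are crossed at most twice by any line. It is automatic in one dimension, and it does not restrict the direction in which actions distort inferences.

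Section 2 reviews earlier work, and Section 3 sets up the model. The agent believes that each period's outcome reveals a normally distributed vector centered at the fundamental. Because her model of outcomes is wrong, the vector she infers is biased in a way that depends on her action.

In Section 4, we state the main results. Under double crossing, boundedness and smoothness conditions, and finiteness of the set of stationary points, Theorem 1 shows that beliefs and actions converge. If the HKS condition against tangencies is added, the possible limits are exactly the stable points. Theorem 2 is a converse for smooth scalar action rules that increase through their whole range in one coordinate. If some line crosses a level set three times, then there is a misspecification under which, with positive probability, neither beliefs nor actions converge. The HKS theorem therefore fails in two dimensions without a further condition.

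In Section 5, we give a version of the convergence result that does not use normality. In Section 6, we apply the results to pricing, policy, and input choice. In particular, we confirm the linear-demand conjecture under our standing assumptions when the firm perceives demand to be downward sloping on average. Section 7 describes what remains open.

## 2. Related literature

The closest paper is HKS. Their mean dynamics are a differential equation on the line, where bounded solutions are monotone and hence converge. This argument is unavailable in higher dimensions, and the main work of our paper is to replace it.

Esponda and Pouzo (2016) define Berk–Nash equilibrium, the steady-state concept for misspecified learning. With finitely many actions, Esponda et al. (2021) describe action frequencies by a differential inclusion, obtain convergence results for one-dimensional models, and show that frequencies can fail to converge. Fudenberg et al. (2021) study which actions can be limits when actions are finite. Frick et al. (2023) give martingale conditions for local and global convergence. Esponda and Pouzo (2025) confine long-run actions to a rationalizable set, which yields convergence when that set is a singleton. Murooka and Yamamoto (2025) show that small biases about other players can destabilize correct learning. Kaji et al. (2026) study a correctly specified agent who learns an intercept and a slope from a scalar outcome, where the obstacle is identification. To our knowledge, no earlier paper characterizes the decision rules under which multidimensional beliefs converge for every misspecification.

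Global convergence of multidimensional stochastic approximations is usually derived from a Lyapunov function or from cooperative dynamics (Benaïm 1999, 2000). We assume neither. Our probabilistic steps follow established ideas. The passage to limiting solutions and the trapping argument are in the spirit of Benaïm (1999). The use of martingale fluctuations to exclude unstable points goes back to Hill et al. (1980) and Pemantle (1990); see also Raimond and Tarrès (2023). We prove the versions we need.

Surfaces that lines meet at most twice are classical objects, closely tied to convex surfaces and quadrics (Marchaud 1936, Bisztriczky 1976). We do not use their classification. The term "double crossing" is used by Chen et al. (2022) for a different property, one of indifference curves. Our device of following pairs of points resembles two-point comparison principles in geometry (Huisken 1998). Our cycles follow an attracting and then a repelling slow branch, like the canards of Benoît et al. (1981).

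## 3. Learning environment

### 3.1 Setup

**The objective environment.** In period $t=1,2,\dots$, the agent chooses $a_t$ from a subset $A$ of a Euclidean space and observes $q_t=Q(a_t,b_t)$. The external state is $b_t=\Theta+\epsilon_t$, where $\Theta\in\mathbb R^d$ is fixed and the $\epsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite.

**The agent's subjective beliefs.** Her prior on $\Theta$ is $\mathcal N(\tilde\theta_0,V_0)$, with $V_0$ positive definite. She believes that $q_t=\tilde Q(a_t,b_t)$, where $\tilde Q(a,\cdot)$ is injective and its range contains that of $Q(a,\cdot)$. She therefore infers the state $\tilde b_t=\tilde b(b_t,a_t)$ that solves $\tilde Q(a_t,\tilde b_t)=q_t$. She maximizes the expected discounted sum of a perceived payoff $U(a_t,b_t)$. All these functions are measurable. In HKS, $d=1$, $A$ is an interval, and $U=\tilde Q$.

### 3.2 Preliminaries

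Let $x_t=\frac1t\sum_{s\le t}\tilde b_s$. The posterior after period $t$ is $\mathcal N(\tilde\theta_t,V_t)$, where
$$
V_t=(V_0^{-1}+t\Sigma^{-1})^{-1},\qquad \tilde\theta_t=x_t+V_tV_0^{-1}(\tilde\theta_0-x_t).\tag{1}
$$
The agent thinks that every action reveals the state, so she has no reason to experiment. Let $M(a,\theta,V)$ be the expectation of $U(a,b)$ for $b\sim\mathcal N(\theta,\Sigma+V)$. We assume that it has a measurable maximizer $a^*(\theta,V)$, and that $a_{t+1}=a^*(\tilde\theta_t,V_t)$. Write $a^*(\theta)=a^*(\theta,0)$.

Let $m(a)=\mathbb E[\tilde b(b_t,a)]$ be the true mean of the signal she perceives after action $a$. Let $B$ be the closed convex hull of $m(A)$.

**Assumption 1.**

(i) There is a $\Delta$ such that $|\tilde b(b,a)-b|\le\Delta$ for all $b,a$.

(ii) The function $m$ is Lipschitz.

(iii) There is a compact convex set $N$, containing $B$ in its interior, such that $a^*(\theta,V)$ is Lipschitz in $(\theta,V)$ for $\theta\in N$ and $V$ near zero.

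This is the counterpart of Assumption 1 in HKS. Our new condition is geometric.

**Definition 1 (Double crossing).** A function $\varphi:\mathbb R^d\to\mathbb R$ is *double crossing* if there is no level $c$ and no four points, listed in order along a line, at which $\varphi-c$ is nonzero and alternates in sign.

**Assumption 2.** There are a double-crossing $C^2$ function $\varphi:\mathbb R^d\to\mathbb R$, with $\nabla\varphi\ne0$ on $N$, and a Lipschitz function $\alpha:\mathbb R\to A$ such that $a^*(\theta)=\alpha(\varphi(\theta))$ on $N$.

When $d=1$, Assumption 2 holds with $\varphi(\theta)=\theta$, whether or not $a^*$ is monotone. When the action is scalar, a natural index is $a^*$ itself, and double crossing can be checked from the marginal payoff.

**Lemma 1 (Sufficient conditions on primitives).** *Let $A$ be an open interval. Suppose that $M(\cdot,\theta,0)$ is strictly concave and can be differentiated under the expectation. If, for each $a$, the function $U_a(a,\cdot)$ is convex, concave, or a polynomial of degree at most two, then $a^*$ is double crossing.*

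## 4. Convergence of the agent's beliefs

Define
$$
h(c)=m(\alpha(c)),\qquad g(c)=\varphi(h(c))-c.
$$
An agent whose index stayed at $c$ would come to believe that the fundamental is $h(c)$. The scalar $g(c)$ is the revision of the index that this belief would call for. With $d=1$ and $\varphi(\theta)=\theta$, it agrees on $N$ with the function $g$ of HKS.

**Definition 2 (Stationary and stable points).** A belief $\theta$ is *stationary* if $m(a^*(\theta))=\theta$, or equivalently if $\theta=h(c)$ for a zero $c$ of $g$. It is *stable* if $g$ is positive just below $c$ and negative just above $c$. It is *unstable* if these signs are reversed.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that there are finitely many stationary points.*

*(i) Almost surely, beliefs and actions converge, and $\lim_t\tilde\theta_t$ is a stationary point that is not unstable.*

*(ii) Every stable point is the limit with positive probability.*

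HKS assume that $g$ changes sign strictly at each of its zeros. This implies that there are finitely many stationary points, each stable or unstable. Under that assumption, the possible limits are exactly the stable points. Their Theorem 1 is thus contained in the case $d=1$ of part (i); Appendix A.3 checks the hypotheses.[^1]

[^1]: HKS exclude unstable points using a result that requires infinitely many visits to a fixed compact subset of a basin of attraction. A path that converges to the boundary of the basin does not make such visits. We give a direct argument, which needs no condition on the slope of $g$.

To see the idea of the proof, note that in logarithmic time beliefs approximately solve
$$
\dot z=h(\varphi(z))-z.\tag{2}
$$
The index need not move in the direction of $g$, and it need not be monotone. But two beliefs with the same index head toward the same target. If both are advanced to a common new level, the line through them pivots about some point. The index at the pivot has not changed while the level has, and this tells us on which side of the new level set the pivot lies. Double crossing then determines the side of the whole chord between the two beliefs.

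It follows that, as long as one of the two beliefs is rising, a chord that lies above its level stays above it. Chords across a peak of the index lie above their level, and chords across a trough lie below it. We show that these facts force oscillations to shrink, and that they also rule out loops through stationary points.

For the converse, call the decision problem *responsive* if $A$ is an open interval, $a^*(\theta,V)$ is locally Lipschitz, and $a^*(\theta)$ is $C^2$, satisfies $\partial a^*/\partial\theta_d>0$, and maps every line parallel to the last axis onto $A$.

**Theorem 2.** *Let $d\ge2$. Fix a responsive decision problem, a normal prior, and a fundamental $\Theta$. The following statements are equivalent.*

*(i) The rule $a^*$ is double crossing.*

*(ii) Beliefs converge almost surely for every pair $(Q,\tilde Q)$ that satisfies Assumption 1 and has finitely many stationary points.*

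*If (i) fails, there is such a pair of the form $Q(a,b)=b+r(a)$ and $\tilde Q(a,b)=b$, with $r$ smooth, under which with positive probability neither beliefs nor actions converge. It can be chosen so that every zero of $a\mapsto a^*(m(a))-a$ is simple.*

In the counterexample, the agent's only mistake is to overlook an additive effect of her own action.

## 5. Generalizations

The argument applies to any average of signals whose conditional mean depends on the past approximately through the index.

Let $B$ and $N$ be compact convex subsets of $\mathbb R^d$ with $B\subset\operatorname{int}N$. Let $\varphi$ be $C^2$ and double crossing, with $\nabla\varphi\neq0$ on $N$. Let $h:\mathbb R\to B$ be Lipschitz, and suppose that $g(c)=\varphi(h(c))-c$ has finitely many zeros. Stationary, stable, and unstable points are defined from $h$ and $g$ as before.

Let $(\tilde b_t)$ be adapted to a filtration $(\mathcal F_t)$, and let $x_t$ be its running average. Put $\mu_t=\mathbb E[\tilde b_t\mid\mathcal F_{t-1}]$ and $\xi_t=\tilde b_t-\mu_t$. Consider the following conditions, for some constant $C$ and all $t$.

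(a) We have $\mu_t\in B$, and $|\mu_{t+1}-h(\varphi(x_t))|\le C/t$ whenever $x_t\in N$.

(b) We have $\mathbb E[|\xi_t|^4\mid\mathcal F_{t-1}]\le C$, and $\mathbb E[(u\cdot\xi_t)^2\mid\mathcal F_{t-1}]\ge1/C$ for all unit vectors $u$.

(c) For every $y\in\mathbb R^d$, $\mathbb P[|x_t-y|\le C/t]>0$.

**Theorem 3.** *Under (a) and (b), $x_t$ converges almost surely to a stationary point that is not unstable. If (c) also holds, every stable point is the limit with positive probability.*

Neither normal signals nor Bayesian updating is required. Theorem 3 does not subsume the abstract one-dimensional Theorem 2 of HKS, which is stated for more slowly vanishing errors and under second moments only.

## 6. Economic applications

The convergence statements below maintain parts (i) and (ii) of Assumption 1 and finiteness of the set of stationary points.

**Learning a linear demand curve.** A firm sets a price in a compact interval $A\subset(0,\infty)$. It perceives its profit to be $U=a(b_1-b_2a)$, and believes that its data reveal each period's intercept $b_1$ and slope $b_2$. This is our formalization of the setting in the conclusion of HKS.

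Suppose that the average perceived slope satisfies $m_2(a)\ge2\eta>0$ at every price. Choose $N\subset\{\theta_2\ge\eta\}$. On $N$, the optimal price is the projection of $\theta_1/(2\theta_2)$ onto $A$. Let $\rho$ be a smooth, positive, convex function that equals the identity on $[\eta,\infty)$, and put $\varphi(\theta)=\theta_1/(2\rho(\theta_2))$. Then $\varphi-c$ has the sign of $\theta_1-2c\rho(\theta_2)$, which is concave or convex. Assumption 2 holds, so beliefs and prices converge even though true demand need not be linear.

**Policy with an uncertain multiplier.** A policymaker chooses $a\in\mathbb R$ with $U=-(b_1+b_2a)^2-\omega a^2$, where $\omega>0$. The marginal payoff is quadratic in $b$, so $a^*$ is double crossing. The rule is smooth, and $\partial a^*/\partial\theta_1\ne0$ whenever $\theta_2\ne0$. Beliefs therefore converge if the average perceived multiplier $m_2(a)$ is bounded away from zero.

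**Choosing an input.** A farmer is unsure of the crop price $b_1$, the yield $b_2$ of an input, and its cost $b_3$. She chooses $a\ge0$ with $U=a(b_1b_2-b_3)-a^2/2$. Her choice depends on the index $\theta_1\theta_2-\theta_3$. Its level sets are saddles, so it is neither quasiconvex nor quasiconcave. It is quadratic, however, and Theorem 1 applies.

**S-shaped returns.** Let $A=\mathbb R$ and $U=a(s(b_1)+b_2)-a^2/2$. If $s(b_1)=-e^{-b_1}$, the rule $a^*$ is concave and beliefs converge. If $s$ is instead a normal distribution function, the level curves of $a^*$ are S-shaped and some line crosses one of them three times. By Theorem 2, there is then a misspecification under which beliefs fail to converge with positive probability. In both cases, the action increases in both unknowns.

## 7. Conclusion

For responsive decision problems, whether learning converges under every misspecification in our class can be read from the agent's decision rule alone. Several questions remain. We do not treat vector actions that depend on more than one index, or models with infinitely many stationary points. Nor do we determine when a stationary point at which $g$ touches zero without crossing is reached with positive probability. Finally, our agent, like that of HKS, sees no value in experimentation.

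## Appendix: Proofs

In Sections A.1 and A.2, the objects $B,N,\varphi,h,g$ are as in Section 5. We let $L\ge1$ be a Lipschitz constant of $h$, and $C$ denotes constants that may change from line to line. We call $\varphi(y)$ the *level* of $y$, and put
$$
w(y)=h(\varphi(y))-y,\qquad v(y)=\nabla\varphi(y)\cdot w(y).
$$
Thus $w$ is the velocity in (2), and $v$ is the rate of change of the level. Expanding $\varphi(y+w(y))$ around $y$ gives
$$
v(y)=g(\varphi(y))+O(|w(y)|^2),\qquad y\in N.\tag{3}
$$

### A.1 The mean dynamics

This section proves the following deterministic result.

**Proposition 1.** *Let $z:[\tau_0,\infty)\to N$ be Lipschitz, with $\dot z=w(z)+p$ almost everywhere and $p(\tau)\to0$. Then $z$ converges to a stationary point.*

Replacing $\varphi$ by $-\varphi$ and $h(c)$ by $h(-c)$ leaves $w$ unchanged. Every statement below therefore has a *mirror image*, in which up and down are exchanged.

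For points $x,y$ with the same level $c$, define
$$
\psi_{xy}(\lambda)=\lambda(1-\lambda)\,[\varphi(y+\lambda(x-y))-c],\qquad\lambda\in\mathbb R.
$$
The pair is *arched* if $\psi_{xy}\ge0$ everywhere. That is, $\varphi\ge c$ on the chord and $\varphi\le c$ on the rest of the line. The pair is *sagging* if $\psi_{xy}\le0$ everywhere. Both properties are symmetric in $x,y$, are preserved under limits, and hold when $x=y$.

**Lemma 2.** *Let $y\in N$.*

*(i) If $\varphi(x)=\varphi(y)$, then $\psi_{xy}$ does not take both signs.*

*(ii) If $\nabla\varphi(y)\cdot u=0$, then $\lambda\mapsto\varphi(y+\lambda u)-\varphi(y)$ does not take both signs.*

*Proof.* (i) Suppose that $\psi_{xy}(\lambda_1)>0>\psi_{xy}(\lambda_2)$. The signs of $\varphi-c$ at $\lambda_1$ and $\lambda_2$ then differ exactly when an even number of the points $0,1$ lie between them. So these two signs can be completed to an alternating pattern on $\{0,1,\lambda_1,\lambda_2\}$. Move $y$ slightly along $\pm\nabla\varphi(y)$ to obtain the required sign at $0$. Then change $c$ by a still smaller amount to obtain the required sign at $1$. This contradicts double crossing.

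(ii) Suppose that both signs occur. They persist when $u$ is replaced by $u+\eta\nabla\varphi(y)$ with $|\eta|$ small. The new line crosses the level at $y$, in a direction that we can choose through the sign of $\eta$. Two points close to $y$, one on each side, then complete an alternating pattern. ∎

For $y\in N$, a single positive value of $\psi_{xy}$ thus makes the pair arched and not sagging. Since $\psi_{xy}(\lambda)=\lambda^2\nabla\varphi(y)\cdot(x-y)+o(\lambda^2)$, we also have
$$
\nabla\varphi(y)\cdot(x-y)>0\ \Longrightarrow\ (x,y)\text{ is arched}\ \Longrightarrow\ \nabla\varphi(y)\cdot(x-y)\ge0.\tag{4}
$$

A solution of (2) that is bounded on all of $\mathbb R$ satisfies
$$
z(\tau)=\int_{-\infty}^\tau e^{s-\tau}h(c(s))\,ds,\qquad\text{where } c(s)=\varphi(z(s)).\tag{5}
$$
In particular, it lies in $B$. We call such a solution a *trajectory* if it is not constant. By uniqueness of solutions, $w\ne0$ along a trajectory.

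**Lemma 3.** *Consider a trajectory $z$.*

*(i) The times at which $v=0$ form a locally finite union of disjoint closed intervals, possibly points, each bounded below. The function $v$ has one strict sign just before each interval. If the interval is bounded, $v$ has the opposite sign just after it.*

*(ii) Let $y=z(\tau)$, and let $s\ne0$ be small. If the level is strictly monotone between $\tau$ and $\tau+s$, then $\varphi(y+(1-e^{-s})w(y))-\varphi(y)$ has the sign of $c(\tau+s)-c(\tau)$.*

*Proof.* (i) Let $I$ be a component of $\{v=0\}$, with level $c$. On $I$, the trajectory has the form $h(c)+e^{-\tau}u_0$ with $u_0\ne0$, so $I$ is bounded below. The line $\ell=h(c)+\mathbb Ru_0$ is not contained in the level set. Otherwise this formula would solve (2) at all times, and $z$ would be unbounded. Up to a mirror image, $\ell$ therefore contains a point of level below $c$.

At times near any point of $I$, consider the tangent direction $u=w-v\nabla\varphi/|\nabla\varphi|^2$ at $z(\tau)$. By continuity, the line $z(\tau)+\mathbb Ru$ contains a point of level below $c(\tau)$. Lemma 2(ii) gives $u^\top\nabla^2\varphi\,u\le0$, and hence $w^\top\nabla^2\varphi\,w\le C|v|$. Almost everywhere near $I$, therefore,
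$$
\dot v=w^\top\nabla^2\varphi\,w-v+\nabla\varphi\cdot\tfrac{d}{d\tau}h(c(\tau))\le C|v|.
$$
By Gronwall's inequality, the sign of $v$ is nonincreasing near $I$. Since $I$ is a component, $v>0$ just before it and $v<0$ just after it. The components are thus isolated, and as their union is closed, they are locally finite.

(ii) Variation of constants gives
$$
z(\tau+s)-y-(1-e^{-s})w(y)=\int_0^se^{r-s}[h(c(\tau+r))-h(c(\tau))]\,dr.
$$
By monotonicity, the right side is $O(|s|\,|c(\tau+s)-c(\tau)|)$. The claim follows because $\varphi$ is locally Lipschitz. ∎

An *ascent* is the restriction of a trajectory to a maximal time interval on which $v>0$. A *descent* is defined likewise with $v<0$. Both are called *pieces*. The *start level* and *end level* of a piece are the limits of its level at the two ends of its time interval.

If that interval is unbounded in some direction, (5) shows that the piece tends in that direction to a stationary point. If it is unbounded below, we say that the piece *starts from rest*. Otherwise, by Lemma 3, the piece has a *predecessor* of the opposite kind, which ends at its start level.

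For a piece $\gamma$, let $J^\circ(\gamma)$ be the open interval between its start and end levels. Let $J(\gamma)$ add those endpoints that correspond to finite times. Write $\gamma[c]$ for the point of $\gamma$ at level $c$. A point $x$ is *arched with* $\gamma$ if $\varphi(x)\in J^\circ(\gamma)$ and the pair $(x,\gamma[\varphi(x)])$ is arched.

**Lemma 4 (Comparison).** *Let $\gamma$ be an ascent. Let $z$ be a trajectory whose level lies in $J(\gamma)$ during $[\tau_0,\tau_1]$ and in $J^\circ(\gamma)$ at both ends. If $z(\tau_0)$ is arched with $\gamma$, then so is $z(\tau_1)$.*

*Proof. Step 1: the level stays in $J^\circ(\gamma)$.* The pair $(x,y)=(z,\gamma[\varphi(z)])$ solves
$$
\dot x=w(x),\qquad\dot y=\frac{v(x)}{v(y)}\,w(y)
$$
on the open set where $x,y\in\operatorname{int}N$ and $v(y)>0$. We use the theorem of Nagumo (1942) and Brezis (1970): for a locally Lipschitz vector field $F$ on an open set, a relatively closed subset $K$ is forward invariant if $\operatorname{dist}(k+sF(k),K)=o(s)$ as $s\downarrow0$ for every $k\in K$. We take $K$ to be the set of arched pairs.

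Let $(x,y)$ be arched at level $c$. For small $s>0$, put $x'=x+sw(x)$ and $y'=y+\beta w(y)$, where the small number $\beta$ is chosen so that $x'$ and $y'$ have the same level $c'$. Since $v(y)>0$, this $\beta$ is unique, has the sign of $c'-c$, and equals $sv(x)/v(y)+o(s)$. It suffices to show that $(x',y')$ is arched. This is clear if $x=y$, so let $x\ne y$.

Suppose first that $\beta\notin\{0,s\}$. Put $\lambda=\beta/(\beta-s)$ and $\nu=\lambda(1-s)$. Since both points move toward $h(c)$, the old and new lines meet at
$$
y^*=y'+\lambda(x'-y')=y+\nu(x-y).
$$
We have $1-\nu=(1-\lambda)(1-\beta)$, so both $\lambda(1-\lambda)$ and $\nu(1-\nu)$ have the sign of $-\beta$. As the old pair is arched, $-\beta[\varphi(y^*)-c]\ge0$. Hence $-\beta[\varphi(y^*)-c']>0$. This says that $\psi_{x'y'}(\lambda)>0$, so the new pair is arched.

If $\beta=0$, then $\nabla\varphi(y)\cdot(x'-y)=(1-s)\nabla\varphi(y)\cdot(x-y)+sv(y)>0$, and (4) applies.

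If $\beta=s$, then $c'>c$ and the two lines are parallel. Suppose that $\psi_{x'y'}(\lambda_1)<0$. As in Lemma 2, perturb $\beta$ to some $\beta'\ne s$, and then $c'$ to some $c''>c$, so that $\varphi-c''$ has signs $+,-,+$ at the parameters $0,1,\lambda_1$ taken in increasing order. The perturbed line meets the old one at the parameter $\beta'/(\beta'-s)$. For $\beta'$ close to $s$, this point lies beyond the three others and outside the old chord, so its level is at most $c<c''$. The four signs alternate, a contradiction.

*Step 2: the level may touch the ends of $J(\gamma)$.* Let $\bar c$ be the end level of $\gamma$, and let $C_0=L\max_N|\nabla\varphi|$. If $\bar c\in J(\gamma)$, there are levels $c_+$ arbitrarily close to $\bar c$ with
$$
v(\gamma[c_+])>C_0(\bar c-c_+).
$$
Otherwise $\gamma$ could not reach $\bar c$ in finite time. These levels form an open set. By Sard's theorem, we can choose one that is a regular value of $\varphi(z(\cdot))$ and exceeds the levels at $\tau_0$ and $\tau_1$. If $\bar c\notin J(\gamma)$, choose $c_+<\bar c$ above all levels of $z$ on $[\tau_0,\tau_1]$. Choose $c_-$ near the start level in the same way.

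The level of $z$ makes finitely many excursions outside $[c_-,c_+]$, and Step 1 applies between them. During an excursion above $c_+$, fix $y=\gamma[c_+]$ and let $u(\tau)=\nabla\varphi(y)\cdot(z(\tau)-y)$. Then
$$
\dot u=-u+v(y)+\nabla\varphi(y)\cdot[h(\varphi(z))-h(c_+)]>-u.
$$
If $z$ is arched with $\gamma$ when the excursion begins, then $u\ge0$ there by (4). So $u>0$ when the excursion ends, and $z$ is again arched with $\gamma$. The same calculation covers excursions below $c_-$. ∎

**Lemma 5.** *Let $\gamma$ be an ascent and $\delta$ a descent, possibly of different trajectories. Consider the pair $(\delta[c],\gamma[c])$ at any $c\in J^\circ(\gamma)\cap J^\circ(\delta)$.*

*(i) If $\gamma$ is the predecessor of $\delta$, the pair is arched. If $\delta$ is the predecessor of $\gamma$, it is not arched.*

*(ii) If $\gamma$ starts from rest at level $e$ and the end level of $\delta$ is at most $e$, the pair is not arched. If $\delta$ starts from rest at level $e$ and the end level of $\gamma$ is at least $e$, it is arched.*

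*Proof.* By Lemma 4, a pair that is arched at one level is arched at all lower common levels. By the mirror image, a pair that is sagging at one level is sagging at all higher common levels.

(i) Let $\gamma$ precede $\delta$ and end at the point $y$. As $c\uparrow\varphi(y)$, the direction of $\delta[c]-\gamma[c]$ tends to that of $w(y)$. This is because the difference is the integral of $w$ between the two times, and $w$ keeps its direction while the level is constant. By Lemma 3(ii), $\varphi(y-sw(y))<\varphi(y)$ for some $s>0$. For $c$ close to $\varphi(y)$, the line through the pair thus contains a point outside the chord with level below $c$. So the pair is not sagging at these levels. It is therefore not sagging at any common level, and so it is arched. The mirror image of "not sagging" gives the second claim.

(ii) We prove the first claim. Its mirror image and Lemma 2(i) give the second. Let $\theta^*=h(e)$ be the stationary point from which $\gamma$ starts. If the claim fails, the pair is arched at all levels just above $e$.

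Suppose that $\delta$ reaches level $e$ in finite time, at a point $y$. Then $(\theta^*,y)$ is arched, being a limit of arched pairs. But $w(y)=\theta^*-y$, and Lemma 3(ii) gives $\varphi(y-sw(y))>e$ for small $s>0$. This is a contradiction.

Suppose instead that $\delta$ tends to $\theta^*$ as $\tau\to\infty$. Along any trajectory, $W=|w|$ satisfies $\dot W\le-W+L|v|$. Since $g$ has finitely many zeros, it has a constant sign just above $e$. If that sign were negative, (3) would give $0<v\le CW^2$ on the initial part of $\gamma$. Then $\dot W\le-W/2$ there, which is incompatible with $W>0$ and $W\to0$ as $\tau\to-\infty$.

So $g>0$ just above $e$, and (3) gives $|v|\le CW^2$ on the final part of $\delta$. Along $\delta$, both $W$ and $c-e$ therefore decay exponentially.

Write $x=\delta[c]$ and $y=\gamma[c]$. By (5), $|w(y)|\le L(c-e)$. Hence $|x-y|=|w(x)-w(y)|$ also decays exponentially along $\delta$. By (4) and symmetry,
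$$
0\le\nabla\varphi(x)\cdot(y-x)=v(x)-v(y)-[\nabla\varphi(x)-\nabla\varphi(y)]\cdot w(y)\le\dot c+C|x-y|(c-e).
$$
As $|x-y|$ is integrable over time, $\log(c-e)$ is bounded below. This contradicts $c\to e$. ∎

We say that a piece $P$ *overtakes* if it has a predecessor whose start level lies in $J(P)$.

**Lemma 6 (Damping).** *Every nonempty compact set that is invariant under (2) in both time directions contains a stationary point. No piece overtakes. Consequently, all levels taken after a piece $P$ lie in the closure of $J(P)$.*

*Proof. Step 1: if $P_0$ overtakes, the backward limit set of its trajectory has all its levels in $J^\circ(P_0)$.* Let $P_1$ be the predecessor of $P_0$. It cannot start from rest, since parts (i) and (ii) of Lemma 5 would then contradict each other. So it has a predecessor $P_2$. Up to a mirror image, $P_2$ and $P_0$ are ascents. We have $J(P_1)\subset J(P_0)$.

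Suppose that also $J(P_1)\subset J(P_2)$, and fix $c\in J^\circ(P_1)$. By Lemma 5(i), $P_1[c]$ is arched with $P_2$. Following the trajectory through the trough, Lemma 4 shows that $P_0[c]$ is arched with $P_2$. By symmetry, $P_2[c]$ is arched with $P_0$. Following the trajectory through the peak, Lemma 4 shows that $P_1[c]$ is arched with $P_0$. This contradicts Lemma 5(i).

Hence either $P_2$ starts in $J^\circ(P_1)$, or it starts from rest at the end level of $P_1$. In both cases $P_1$ overtakes, and the first paragraph then excludes the second case.

By induction, there is an infinite sequence of predecessors with $J(P_0)\supset J(P_1)\supset\cdots$. Moreover, $J(P_3)$ is a compact subset of $J^\circ(P_1)$. By Lemma 3(i), these pieces and the intervals of constant level between them cover the whole past. This proves the claim.

*Step 2: invariant sets.* A nonempty compact invariant set contains a minimal one, say $\Lambda$. Suppose that $\Lambda$ has no stationary point. Take the trajectory through a point of $\Lambda$ of maximal level. By Lemma 3(i), it has an ascent that ends at this level in finite time. This ascent does not start from rest, and its predecessor starts no higher than the maximal level. So it overtakes. By Step 1, the backward limit set is a proper invariant subset of $\Lambda$, contradicting minimality.

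*Step 3: no piece overtakes.* Up to a mirror image, suppose that an ascent $\gamma$ overtakes, and let $\delta$ be its predecessor. By Steps 1 and 2, the backward limit set contains a stationary point $\theta^*$ with level $e\in J^\circ(\gamma)$. At $y=\gamma[e]$, we have $\nabla\varphi(y)\cdot(\theta^*-y)=v(y)>0$. By (4) and continuity, all points near $\theta^*$ are arched with $\gamma$.

The trajectory is therefore arched with $\gamma$ at some time before $\delta$. By the nesting in Step 1, its level stays in $J(\gamma)$ from then until the end of $\delta$. Lemma 4 makes the points of $\delta$ arched with $\gamma$, contradicting Lemma 5(i). ∎

*Proof of Proposition 1.* Let $\underline c$ and $\bar c$ be the lower and upper limits of $\varphi(z(\tau))$. If both equal $c$, variation of constants gives $z\to h(c)$, and this point is stationary. Suppose that $\underline c<\bar c$.

By the Arzelà–Ascoli theorem, every sequence of shifts $z(\tau_k+\cdot)$ with $\tau_k\to\infty$ has a locally uniformly convergent subsequence. The limit solves (2) on $\mathbb R$ and has levels in $[\underline c,\bar c]$. We call the pieces of such limits *limit pieces*.

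*Step 1: for each $e\in[\underline c,\bar c)$, some limit descent starts above $e$ and has end level at most $e$.* Choose $c'\in(e,\bar c)$ so that $g$ has no zero in $(e,c']$. For large $k$, there are intervals $[\tau_k,\sigma_k]$, with $\tau_k\to\infty$, on which the level of $z$ passes from $c'$ to $e+1/k$ and stays between these values. Take a limit of the shifts by $\tau_k$.

If $\sigma_k-\tau_k$ has a bounded subsequence, the limit reaches level $e$. Otherwise, its level stays in $[e,c']$ at all positive times. Its forward limit set then contains a stationary point by Lemma 6, and that point must have level $e$.

In either case, the limit has level $c'$ at time zero, and the infimum of its later levels is at most $e$. By the last assertion of Lemma 6, its first descent that extends past time zero has the required property.

*Step 2: some limit ascent starts from rest and has end level $\bar c$.* The mirror image of Step 1 gives a limit ascent $\gamma$ with end level $\bar c$. If any limit ascent reaches $\bar c$ in finite time, we choose $\gamma$ to be such an ascent.

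Suppose that $\gamma$ has a predecessor. Since $\gamma$ does not overtake, the predecessor starts at level $\bar c$, and $\bar c\notin J(\gamma)$. By our choice of $\gamma$, no limit ascent reaches $\bar c$ in finite time. So the predecessor starts from rest, and the second claims of Lemma 5(i) and (ii) contradict each other. Thus $\gamma$ starts from rest, at a stationary point $\theta^*$ with level $e\in[\underline c,\bar c)$.

*Step 3: a contradiction.* Let $\delta$ be the limit descent that Step 1 provides for this $e$. By Lemma 5(ii),
$$
\text{no point of }\delta\text{ is arched with }\gamma.\tag{6}
$$
The second claim of Lemma 5(ii) then shows that $\delta$ does not start from rest. Let $\gamma'$ be its predecessor. Since $\delta$ does not overtake, $\gamma'$ starts at a level at most $e$. It cannot start from rest at $e$, by Lemma 5 applied to $\gamma'$ and $\delta$. So $e\in J(\gamma')$.

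Let $y=\gamma'[e]$. Since $w(y)=\theta^*-y$, Lemma 3(ii) gives $\psi_{\theta^*y}(\lambda)>0$ for small $\lambda>0$. By continuity, $\gamma'[c]$ is arched with $\gamma$ for $c$ just above $e$.

Between $\gamma'[c]$ and $\delta[c]$, the level stays in $J(\gamma)$. Indeed, if it reaches $\bar c$, then $\bar c\in J(\gamma)$ by our choice of $\gamma$. Lemma 4 shows that $\delta[c]$ is arched with $\gamma$, contradicting (6). ∎

### A.2 Proof of Theorem 3

For an integer $T\ge1$ and $y\in\operatorname{int}N$, define the *interpolation started at $(T,y)$* by
$$
n\,z(\log n)=Ty+\int_T^n\mu_{\lceil s\rceil}\,ds,\qquad n\in[T,\infty).
$$
It stays in the convex hull of $B\cup\{y\}$, which is a compact subset of $\operatorname{int}N$. It solves $\dot z=w(z)+p$, where $p(\log n)=\mu_{\lceil n\rceil}-h(\varphi(z(\log n)))$.

**Lemma 7.** *Assume (a) and (b), and consider the bound*
$$
|x_{\lfloor n\rfloor}-z(\log n)|+|p(\log n)|\le C_1n^{-1/3}\quad\text{for almost all }n\ge T.\tag{7}
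$$
*For $T=1$, it holds almost surely with a random $C_1$. If (c) also holds, there is a deterministic $C_1$ such that, for every sufficiently large $T$, the bound holds with positive probability.*

*Proof.* Let $S_t=\sum_{s\le t}\xi_s$ and $t=\lfloor n\rfloor$. Then
$$
t\,[x_t-z(\log n)]=T(x_T-y)+S_t-S_T+O(1).
$$
Let $Z_T=\sup_{t>T}\big|\sum_{s=T+1}^ts^{-2/3}\xi_s\big|$. Summation by parts gives $|S_t-S_T|\le2Z_Tt^{2/3}$, and Doob's inequality gives $\mathbb E[Z_T^2\mid\mathcal F_T]\le CT^{-1/3}$.

In particular, $Z_1$ is finite almost surely. Under (c), for large $T$, the event $\{T|x_T-y|\le C,\ Z_T\le1\}$ has positive probability. In each case, we obtain the bound on the first term in (7). It implies that $x_t\in N$ for large $t$, and then (a) gives $|p|\le C/t+C|x_t-z|$. ∎

*Proof of Theorem 3.* Lemma 7 and Proposition 1 show that $x_t$ converges almost surely to a stationary point.

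*Local estimates.* Fix a stationary point $\theta^*$ with level $c^*$. Along an interpolation, put $c=\varphi(z)$, $D=|c-c^*|$, $W=|w(z)|$, and $Y=|z-\theta^*|$. Then $|W-Y|\le LD$. By (3), almost everywhere,
$$
\dot c=g(c)+O(W^2+|p|),\qquad\dot W\le-W+L|g(c)|+O(W^2+|p|).
$$
Let $\kappa=1/(4L)$. Near $\theta^*$, the term $\kappa W$ dominates $O(W^2)$. In a neighborhood of $\theta^*$, therefore,
$$
\tfrac d{d\tau}(D+\kappa W)\le C|p|\quad\text{if }\theta^*\text{ is stable},\tag{8}
$$
$$
\tfrac d{d\tau}(D-\kappa W)\ge-C|p|\quad\text{if }\theta^*\text{ is unstable}.\tag{9}
$$

*Stable points.* Start the interpolation at $(T,\theta^*)$. On the event (7), inequality (8) gives $D+\kappa W\le CT^{-1/3}$ for as long as $z$ stays in the neighborhood. For large $T$, the path therefore never leaves a small closed ball that contains no other stationary point. So $x_t\to\theta^*$ with positive probability.

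*Unstable points.* We work on the event that $x_t\to\theta^*$, using an interpolation with $T=1$. The implied constants may depend on the sample path.

Integrating (9) from $\tau$ to infinity gives $D\le\kappa W+O(e^{-\tau/3})$. Since $W\le LD+Y$, this yields $LD\le Y/3+O(e^{-\tau/3})$. Hence
$$
\dot Y\le-Y+LD+|p|\le-\tfrac23Y+O(e^{-\tau/3}).
$$
It follows that $x_t-\theta^*=O(t^{-1/3})$ and $w(x_t)=O(t^{-1/3})$.

Put $c_t=\varphi(x_t)$. By (a), $x_{t+1}-x_t=[w(x_t)+\xi_{t+1}+O(1/t)]/(t+1)$. A Taylor expansion and (3) give
$$
c_{t+1}-c_t=\frac{g(c_t)+\nabla\varphi(x_t)\cdot\xi_{t+1}}{t+1}+O\big(t^{-5/3}+t^{-2}|\xi_{t+1}|^2\big).
$$
Since $\sum_tt^{-4/3}|\xi_{t+1}|^2<\infty$ almost surely, the errors from $T$ onward sum to $O(T^{-2/3})$.

On the whole probability space, let $s_t=1$ if $c_t\ge c^*$ and $s_t=-1$ otherwise. Let $n_t=\nabla\varphi(x_t)$ if $x_t\in N$ and $n_t=\nabla\varphi(\theta^*)$ otherwise. Define
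$$
R_T=\sum_{t\ge T}\frac{s_t\,n_t\cdot\xi_{t+1}}{t+1}.
$$
We have $|c_{t+1}-c^*|\ge|c_t-c^*|+s_t(c_{t+1}-c_t)$, and $s_tg(c_t)\ge0$ when $c_t$ is near $c^*$. Summing from $T$ to infinity shows that, almost surely on $\{x_t\to\theta^*\}$,
$$
R_T\le O(T^{-2/3}).\tag{10}
$$

Conditionally on $\mathcal F_T$, the variable $\sqrt T R_T$ has mean zero. By (b), its variance is bounded away from zero. By (b) and the Burkholder and Minkowski inequalities, its fourth moment is bounded. Hölder's inequality then bounds the mean of its positive part away from zero. The Paley–Zygmund inequality gives an $\varepsilon>0$ such that $\mathbb P[\sqrt TR_T\ge\varepsilon\mid\mathcal F_T]\ge\varepsilon$ for all $T$.

Let $G_k$ be the event that $\sqrt TR_T<\varepsilon$ for all $T\ge k$. Then $\mathbb P[G_k\mid\mathcal F_T]\le1-\varepsilon$ for $T\ge k$, so Lévy's zero–one law gives $\mathbb P[G_k]=0$. By (10), the event $\{x_t\to\theta^*\}$ is contained in $\bigcup_kG_k$ up to a null set. It therefore has probability zero. ∎

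### A.3 Proving Theorem 1

*Proof of Lemma 1.* For $a\in A$, the difference $a^*(\theta)-a$ has the sign of $\mathbb E[U_a(a,\theta+\epsilon_t)]$. This function of $\theta$ is convex, concave, or a polynomial of degree at most two. So it changes sign at most twice on any line. Levels outside $A$ are never crossed. ∎

*Proof of Theorem 1.* We apply Theorem 3, replacing $N$ by a compact convex neighborhood of $B$ contained in its interior. Here $\mu_{t+1}=m(a^*(\tilde\theta_t,V_t))\in B$. For $x_t$ in the smaller set, (1) gives $\tilde\theta_t-x_t=O(1/t)$ and $V_t=O(1/t)$. Assumptions 1 and 2 then give (a).

Assumption 1(i) implies that $|\xi_t-\epsilon_t|\le2\Delta$, which bounds the fourth moments. For a unit vector $u$, it also implies that $|u\cdot\xi_t|\ge1$ whenever $|u\cdot\epsilon_t|\ge2\Delta+1$. The probability of the latter event is bounded away from zero, so (b) holds.

Since $b_t$ has full support, $\tilde b_t$ falls within $\Delta+1$ of any prescribed point with positive conditional probability. This gives (c).

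Theorem 3 and (1) now give the claims about beliefs. Actions converge by Assumption 1(iii). ∎

*The HKS model as a special case.* We take the second derivatives in HKS to be continuous, as in their use of the implicit function theorem. Parts (i) and (ii) of their Assumption 1 imply the corresponding parts of ours.

For part (iii), let $a$ range over a compact interval $[a',a'']$. By concavity, $|\tilde Q_a(a,b)|\le|\tilde Q_a(a',b)|+|\tilde Q_a(a'',b)|$. They assume that the right side is integrable against every normal density. So $M_a$ is locally Lipschitz in $(\theta,V)$, uniformly in $a$. Since $\tilde Q_{aa}$ is continuous and negative, $M_a$ decreases in $a$ at a rate that is locally bounded away from zero. Its zero $a^*(\theta,V)$ is therefore locally Lipschitz.

Assumption 2 holds with $\varphi(\theta)=\theta$ and with $\alpha$ equal to $a^*$ composed with the projection onto $N$.

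### A.4 Proof of Theorem 2

If (i) holds, apply Theorem 1 with $N$ a large ball, $\varphi=a^*$, and $\alpha$ the projection onto $\varphi(N)$.

Now suppose that $\varphi=a^*$ is not double crossing. We construct a function $h$ for which (2) has an attracting cycle.

*Step 1: reduction to a plane.* Take a line that crosses some level three times, and normalize that level to zero. The line is not parallel to the last axis, so together with that direction it spans a plane $\Pi$. Use affine coordinates $(x,y)$ on $\Pi$ in which the line is $y=0$ and $y$ increases along the last axis. By responsiveness, level $a$ in $\Pi$ is a graph $y=f(x,a)$, where $f$ is $C^2$ and $f_a>0$.

The function $f_0=f(\cdot,0)$ changes sign three times. After reflecting $x$ if necessary, $f_0'$ has signs $+,-,+$ at three increasing points. By Sard's theorem, $f_0'$ has regular values $\sigma$ arbitrarily close to zero. Replace $y$ by $y-\sigma x$ for one of them. There are then $x_0<x_1$ with
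$$
f_0'(x_0)=f_0'(x_1)=0,\qquad f_0'<0\text{ on }(x_0,x_1),\qquad f_0''(x_0)<0<f_0''(x_1).
$$
Fix $\eta>0$ so that $f_0''$ keeps its sign within $2\eta$ of each of these points.

We choose $h(a)=(X(a),Y(a))\in\Pi$. In the coordinates $(x,a)$, equation (2) becomes
$$
\dot x=X-x,\qquad\dot a=F/f_a,\qquad\text{where }F=Y-f-f_x(X-x).
$$
Where $F\ne0$, orbits solve $dx/da=\Psi:=f_a(X-x)/F$. Along an orbit, the map from one level to another has derivative $\exp\int\Psi_x\,da$, and
$$
\Psi_x=\Psi\Big(\frac{f_{ax}}{f_a}-\frac1{X-x}\Big)+\Psi^2\frac{f_{xx}}{f_a}.\tag{11}
$$

*Step 2: a cycle for a piecewise continuous $h$.* Choose smooth increasing diffeomorphisms $\pi_+:[0,1]\to[x_0,x_1-\eta]$ and $\pi_-:[-1,0]\to[x_0+\eta,x_1]$ such that
$$
\int_0^1\frac{f_{xx}}{f_a}(\pi_+(s),0)\,\pi_+'(s)^2\,ds>0>\int_{-1}^0\frac{f_{xx}}{f_a}(\pi_-(s),0)\,\pi_-'(s)^2\,ds.\tag{12}
$$
To obtain (12), let $\pi_+$ cross $[x_1-2\eta,x_1-\eta]$ sufficiently fast, and let $\pi_-$ cross $[x_0+\eta,x_0+2\eta]$ sufficiently fast. Let $\varepsilon>0$ be small.

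On the band $0<a<\varepsilon$, put $X=x_0-1$. Define $Y(a)$ by requiring that $F=\varepsilon f_a(X-x)/\pi_+'(a/\varepsilon)$ at $x=\pi_+(a/\varepsilon)$. This curve is then an orbit. It descends slowly from $(x,a)=(x_1-\eta,\varepsilon)$ to $(x_0,0)$. As $\varepsilon\to0$, uniformly in $s$,
$$
Y(\varepsilon s)\to f_0(\pi_+(s))+f_0'(\pi_+(s))(X-\pi_+(s))\ge f_0(x_1-\eta)>f_0(x_1).
$$
Near $x=x_1$, the function $F$ is thus positive and bounded away from zero throughout the band, uniformly in small $\varepsilon$. So the orbit from $(x_1,0)$ ascends quickly to $(x_1+O(\varepsilon),\varepsilon)$.

On the band $-\varepsilon<a<0$, put $X=x_1+1$ and define $Y$ in the same way from $\pi_-$. This gives a slow ascent from $(x_0+\eta,-\varepsilon)$ to $(x_1,0)$. Here the limit of $Y$ is at most $f_0(x_0+\eta)<f_0(x_0)$. So the orbit from $(x_0,0)$ descends quickly to $(x_0+O(\varepsilon),-\varepsilon)$.

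For $a>\varepsilon$, let $h$ be constant. Take it to be the point with abscissa $x_0-1$ on the line in $\Pi$ through the end of the quick ascent and the start of the slow descent. The curve $f(\cdot,\varepsilon)$ is strictly convex between these two points. Their chord therefore lies above the curve, meets it transversally at both ends, and is an orbit.

For $a<-\varepsilon$, join the quick descent to the slow ascent in the same way. Here we use concavity near $x_0$ and a target with abscissa $x_1+1$.

The six arcs form a closed orbit. Wherever it meets one of the levels $0,\pm\varepsilon$, the vector fields on the two sides cross that level transversally and in the same direction.

*Step 3: the cycle attracts.* Consider the return map at the point where the quick ascent crosses level $\varepsilon/2$. As $\varepsilon\to0$, the quick arcs contribute factors $1+O(\varepsilon)$ to its derivative. The two chords contribute bounded factors, because they converge to chords that are transversal at both ends.

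On the slow arcs, the first term of (11) integrates to $O(1)$, since $\Psi\,da=dx$ and $|X-x|\ge1$. By (12), the second term, integrated in the direction of motion, tends to $-\infty$ on both arcs. The derivative of the return map therefore tends to zero. Fix $\varepsilon$ so that the return map sends a short closed interval $I$ into its interior.

*Step 4: smoothing.* Convolve $h$ with a narrow smooth probability kernel. Away from the three switching levels, this changes $h$ uniformly little. Near them, its values are close to convex combinations of the one-sided limits. Since $F$ is affine in $h$, orbits from $I$ still cross these levels at a speed bounded away from zero. The return maps thus converge uniformly as the kernel narrows. So there is a smooth, bounded, Lipschitz $h$ whose return map sends $I$ into its interior.

Let $K_0$ be the union of the orbit segments from $I$ to their first return. It is compact, forward invariant, and free of stationary points. Every orbit in $K_0$ crosses the interior of $I$ within a bounded time. Hence the flow $\Phi$ maps $K_0$ into its interior relative to $\Pi$ at some time $\bar\tau>0$.

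The distance to $\Pi$ decays like $e^{-\tau}$. So the product $K$ of $K_0$ with a small closed ball orthogonal to $\Pi$ satisfies
$$
\Phi_{\bar\tau}(K)\subset\operatorname{int}K,\qquad w\ne0\text{ on }K.\tag{13}
$$
(If $d=2$, take $K=K_0$.) These properties survive adding a small constant vector $u$ to $h$. Since $\nabla\varphi\ne0$, Sard's theorem shows that, for almost every $u$, all zeros of $a\mapsto\varphi(h(a)+u)-a$ are simple. They lie in a compact subset of $A$, so there are finitely many. Absorb such a $u$ into $h$.

*Step 5: nonconvergence.* Put $r(a)=h(a)-\Theta$, so that $m=h$. Assumption 1 holds with $N$ an arbitrarily large ball, which we take to contain $K$ in its interior. The verification of (a)–(c) and the proof of Lemma 7 did not use double crossing, so they apply here.

Start the interpolation at $(T,y)$, with $y\in\operatorname{int}K$ and $T$ large. With positive probability, (7) holds, so that $p$ is uniformly small. Gronwall's inequality and (13) then give $z(\log T+j\bar\tau)\in K$ for all integers $j\ge0$.

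A limit of $z$ would lie in $K$. It would also be stationary, because $p\to0$, and this is impossible by (13). By (7) and (1), beliefs do not converge on this event. Actions do not converge either, since otherwise $\mu_t=h(a_t)$ would converge, and so would $z$. ∎
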